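# LRU versus Static Miss Rate in Fagin's Approximation: A Short Proof for Power-law Popularities

Claude

*Autonomous unpublished manuscript*

**Abstract**. In 2017, C. Berthet studied the continuous form of Fagin's approximation to the Miss Rate (MR) of an LRU cache, for independent references with a power-law popularity. He obtained a closed form and analyzed the worst case of the ratio of LRU MR to Static MR. We give a short proof of these results, in the same model and for every positive power-law parameter. It rests on Jensen's inequality and one first-order differential equation, and it needs no series expansion. The same equation proves two statements that his report leaves unproved: the maximum is unique, and the ratio increases with the parameter at a fixed normalized window size.

## 1. Introduction

Under the Independent Reference Model (IRM), the Miss Rate of a fully-associative LRU cache is usually estimated by the approximation of (Fagin, 1977), also known through (Che et al., 2002). The natural benchmark is the **Static** cache, which keeps the most popular addresses forever.

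For a power-law popularity with parameter $a$, (Berthet, 2017) writes Fagin's approximation with generalized exponential integrals. His main result describes the LRU/Static ratio $F_a$: it has seven properties, P1 to P7, and reaches a maximum at some relative cache size. His proofs use series expansions, with a separate treatment of integer orders, and a different sign analysis for each inequality. The uniqueness of the maximum for $a=1$, which his proof of P7 uses, comes from a numerical plot. Monotonicity in $a$ is stated in a summary without proof. We know of no later proof of this analysis.

Our proof has two ingredients.

- In this model, **an LRU cache has the Miss Rate of a Static cache of random size with the same mean**. With three elementary limits, this gives P1 to P6 and the existence of the maximum in a few lines each.
- **The ratio solves a first-order differential equation** that has the same form for every $a$, including $1$ and $\infty$. This gives P7, the uniqueness of the maximum and the monotonicity in $a$.

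Section 2 fixes the model and states the theorem.

Section 3 derives the closed form and the random-size representation.

Section 4 recovers the asymptotics for large and small caches.

Section 5 analyzes the ratio and its maximum.

The longest argument, for monotonicity in $a$, is in the Appendix, and no other part of the theorem depends on it.

## 2. Caches: Model and Main Theorem

### a. Terminology

There are $N$ addresses. The address of rank $i$ has popularity $1/(H_{N,a}i^a)$, where $a>0$ and $H_{N,a}=\sum_{i=1}^N i^{-a}$. The cache size $D$ is a real number in $(0,N)$, and $\delta=D/N$ is the *cache ratio*. As in (Berthet, 2017), the working-set function and the two Miss Rates are defined by

$$WS(\tau)=\int_0^N\left(1-e^{-\tau/(H_{N,a}x^a)}\right)dx,\qquad MR[D]=WS'\big(WS^{-1}(D)\big),\qquad MR_{static}[D]=\int_D^N\frac{dx}{H_{N,a}x^a}. \tag{1}$$

All our statements concern model (1). We do not estimate its error for a discrete cache.

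Throughout,

$$p=\frac1a,\qquad q=1-e^{-y},\qquad E_s(y)=\int_1^\infty t^{-s}e^{-yt}\,dt\quad(y>0).$$

We often omit the argument $y$, and a prime on a function of $y$ denotes $d/dy$. Differentiation and integration by parts give, for all real $s$,

$$E_s'=-E_{s-1},\qquad sE_{s+1}=e^{-y}-yE_s. \tag{2}$$

### b. Statement

**Theorem.** *In model (1), the following holds for every $a>0$.*

**(A) Closed form.** *Let $y>0$ be the unique solution of $pE_{p+1}(y)=1-\delta$. Then*

$$\boxed{MR[D]=\frac{N^{1-a}}{aH_{N,a}}\,E_{1/a}(y)}$$

*and $MR[D]/MR_{static}[D]=F_a(y)$, where*

$$F_a=\frac{(p-1)E_p}{1-(1-pE_{p+1})^{1-a}}\quad(a\neq1),\qquad F_1=\frac{-E_1}{\ln(1-E_2)}.$$

**(B) Properties.** *Put $F_\infty=E_0/(e^{E_1}-1)$.*

- **P1, P2, P3.** *For fixed $y>0$, $F_a(y)$ tends to $1$, $F_1(y)$ and $F_\infty(y)$ as $a$ tends to $0$, $1$ and $\infty$ respectively.*
- **P4.** *For $0<a\le\infty$, $F_a(y)\to1$ as $y\to\infty$.*
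- **P5.** *The limit $F_a(0)$ as $y\to0$ is $1$ for $a\le1$, is $(1-\frac1a)\Gamma(1-\frac1a)^a$ for $1<a<\infty$, and is $e^\gamma$ for $a=\infty$, where $\gamma$ is Euler's constant.*
- **P6.** *$F_a(y)>1$ for $0<a\le\infty$ and $y>0$.*
- **P7.** *$F_\infty(y)>F_1(y)$ for $y>0$.*

**(C) Maximum.** *$F_a$ attains its maximum over $[0,\infty)$ at a single point $y_a$. Its derivative is positive on $(0,y_a)$ and negative on $(y_a,\infty)$. For $a\le1$ we have $y_a>0$. For $a>1$, we have $y_a>0$ if and only if $F_a(0)>2-1/a$. The corresponding cache ratio tends to $1$ as $a\to0$, and equals $0$ for all large $a$.*

**(D) Ordering.** *If $0<a<b<\infty$ and $y>0$, then $1<F_a(y)<F_b(y)<F_\infty(y)<e^\gamma$.*

## 3. LRU MR Approximation for Power-law Popularities

### a. Closed form

Let $y=\tau/(H_{N,a}N^a)$ be the normalized window size. The substitution $x=Nt^{-p}$ in (1) gives $WS(\tau)=N\delta_p(y)$, where by (2)

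$$\delta_p=1-pE_{p+1}=q+yE_p. \tag{3}$$

This function increases from $0$ to $1$, with derivative $pE_p$. Put $S(x)=\int_x^1\xi^{-a}d\xi$. When $\delta=\delta_p(y)$, we obtain

$$MR[D]=\frac{N^{1-a}}{H_{N,a}}\,pE_p(y),\qquad MR_{static}[D]=\frac{N^{1-a}}{H_{N,a}}\,S(\delta).$$

Thus $F_a=pE_p/S(\delta_p)$, which proves (A). As Berthet notes, related formulas appear in (Jelenković et al., 2005) and (Fricker et al., 2012).

The substitution $\xi=t^{-p}$ gives a single formula for all parameters:

$$G_p:=F_{1/p}=\frac{E_p}{\phi_p},\qquad \phi_p=\int_1^{u_p}t^{-p}\,dt,\qquad u_p=\delta_p^{-1/p}. \tag{4}$$

As $p\to0$, $u_p=(1-pE_{p+1})^{-1/p}$ tends to $e^{E_1}$. We therefore allow $p=0$, with $\delta_0=1$, $u_0=e^{E_1}$ and $G_0=F_\infty$.

### b. LRU as a Static cache of random size

Let $X$ be exponential with mean $1$, and let $T=\max(1,X/y)$. Then $\Pr[T>t]=e^{-yt}$ for $t\ge1$. So for monotone $C^1$ functions $f$,

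$$\mathbb E f(T)=f(1)+\int_1^\infty f'(t)e^{-yt}\,dt.$$

Taking $f(t)=t^{-p}$, $S(t^{-p})$, $\ln t$ and $t$ gives

$$\mathbb E\,T^{-p}=\delta_p,\qquad \mathbb E\,S(T^{-p})=pE_p,\qquad \mathbb E\ln T=E_1,\qquad \mathbb E\,T=1+E_0 .$$

Hence LRU misses as often as a Static cache whose random cache ratio $T^{-p}$ has mean $\delta$:

$$\boxed{F_a=\frac{\mathbb E\,S(T^{-p})}{S(\mathbb E\,T^{-p})}}\qquad\text{and}\qquad F_\infty=\frac{\mathbb E\,T-1}{e^{\mathbb E\ln T}-1}. \tag{5}$$

### c. Ratio of consecutive orders

Let $\mu_p$ be the probability measure on $[1,\infty)$ with density $t^{-p}e^{-yt}/E_p$. The mean of $t-1$ under $\mu_p$ is

$$R_p=\frac{E_{p-1}}{E_p}-1>0.$$

By Chebyshev's association inequality, multiplying a density by a strictly decreasing factor and renormalizing strictly lowers the mean of a strictly increasing function. Taking as the factor a negative power of $t$, or $e^{-yt}$, we get

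$$R_p\text{ is strictly decreasing in }p,\qquad R_p\le R_0=\frac1y\quad(p\ge0),\qquad R_p<\frac1{p-2}\quad(p>2). \tag{6}$$

## 4. Asymptotics of the Approximation

### a. Large caches

As $\delta\to1$ we have $y\to\infty$, so $pE_p/(1-\delta)=1+R_{p+1}\to1$ by (6). Hence $MR[D]\sim N^{1-a}(1-\delta)/H_{N,a}$.

### b. Small caches

As $\delta\to0$ we have $y\to0$, and

$$E_s\sim\Gamma(1-s)y^{s-1}\ \ (s<1),\qquad E_1=\ln\frac1y-\gamma+o(1),\qquad E_s\to\frac1{s-1}\ \ (s>1). \tag{7}$$

The first follows by rescaling $t$. The second follows from $E_1=\mathbb E\ln\max(y,X)-\ln y$ and $\mathbb E\ln X=-\gamma$. The third is monotone convergence. We insert these limits in (3).

**(i) Case $a>1$.** Here $\delta\sim yE_p\sim\Gamma(1-p)y^p$. Eliminating $y$ gives $pE_p\sim p\,\Gamma(1-p)^a\delta^{1-a}$. This is the formula of (Jelenković, 1999):

$$MR[D]\sim\frac{\Gamma(1-1/a)^a}{aH_{N,a}D^{a-1}}.$$

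**(ii) Case $a=1$.** Here $\delta\sim y\ln(1/y)$, so $E_1\sim-\ln\delta=S(\delta)$.

**(iii) Case $a<1$.** Here $pE_p\to1/(1-a)=S(0)$ and $y\sim(1-a)\delta$.

Case (iii) also yields the finer formulas that Berthet matches with (Fill, 1996). Since $H_{N,a}\sim N^{1-a}/(1-a)$, the Hit Rate $1-MR[D]$ at fixed $\delta$ tends, as $N\to\infty$, to $1-(p-1)E_p=q+yE_{p-1}$. By (7), as $\delta\to0$ this limit is

$$\begin{cases}\sim\Gamma(2-1/a)\,\big((1-a)\delta\big)^{1/a-1}&\text{if }1/2<a<1,\\[2pt] \frac\delta2\left(\ln\frac2\delta+1-\gamma\right)+o(\delta)&\text{if }a=1/2,\\[2pt] \sim\frac{(1-a)^2}{1-2a}\,\delta&\text{if }a<1/2.\end{cases}$$

The middle line uses $\delta=q+y(e^{-y}-yE_1)=2y+O(y^2\ln(1/y))$.

## 5. Analysis of the LRU/Static Ratio and of its Maximum

### a. Properties P1 to P6 and existence of the maximum

**Property P6.** Apply Jensen's inequality in (5). The functions $S$ and $\exp$ are strictly convex, and $T$ is not constant.

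**Properties P1 and P4.** We have $\phi_p>\int_1^{u_p}t^{-p-1}dt=E_{p+1}$, so $1<G_p<1+R_{p+1}$. By (6), the upper bound tends to $1$ when $p\to\infty$ or $y\to\infty$.

**Properties P2 and P3.** Formula (4) is continuous in $p\ge0$.

**Property P5.** For $a\le1$, this is cases (ii) and (iii) of Section 4.b. For $1<a<\infty$, combine case (i) with $S(\delta)\sim\delta^{1-a}/(a-1)$. For $a=\infty$, (7) gives $E_0\sim1/y$ and $e^{E_1}\sim e^{-\gamma}/y$.

**Existence of the maximum.** By P4 and P5, the ratio extends continuously to $0\le\delta\le1$. It therefore attains a maximum, and by P4 and P6 it does so at some $\delta<1$.

### b. The differential equation

Let $p\ge0$. We drop the index $p$ from $G,R,\delta,u,\phi$ when no confusion can arise.

From $u'/u=-E_p/\delta$ and $u^{-p}=\delta$ we get $\phi'=-uE_p$. Hence

$$(\ln G)'=uG-(1+R). \tag{8}$$

Multiply by $\delta$. Since $\delta u=u^{1-p}=1+(1-p)\phi$, we have $\delta uG=G+(1-p)E_p$. By (2) and (3),

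$$\delta(1+R)=q(1+R)+yE_{p-1}=1+qR+(1-p)E_p .$$

The terms in $E_p$ cancel, leaving

$$\boxed{\delta\,(\ln G)'=G-1-qR} \tag{9}$$

We compare the solution with the curve $1+qR$ on which its derivative vanishes. This is a standard method for ratios of special functions (Segura, 2012), and it is close to the monotonicity rules of (Pinelis, 2001). We need three short lemmas.

**Lemma 1.** *Let $f$ be differentiable on $(0,\infty)$ and tend to $0$ at infinity. If $f'<0$ wherever $f\le0$, then $f>0$ everywhere.*

*Proof.* If $f(y_0)\le0$, then $f$ drops below $f(y_0)$ just after $y_0$. It then has a negative minimum on $(y_0,\infty)$. There $f'=0$, a contradiction. ∎

For the next lemma, put

$$h=\frac{e^{-y}}{E_p},\qquad \rho=yR=h-y+1-p, \tag{10}$$

where the last equality follows from (2).

**Lemma 2.** *The function $\rho$ is nondecreasing and concave in $y$.*

*Proof.* Let $Z$ have the Gamma law of shape $p$, with $Z=0$ if $p=0$. Put $W=1/(y+Z)$. Since $\mathbb E e^{-sZ}=(1+s)^{-p}$, we have the classical representation (DLMF, §8.19)

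$$1/h=\int_0^\infty e^{-ys}(1+s)^{-p}ds=\mathbb E W.$$

By Cauchy–Schwarz,

$$h'=\frac{\mathbb E W^2}{(\mathbb E W)^2}\ge1,\qquad h''=2\,\frac{(\mathbb E W^2)^2-\mathbb E W\,\mathbb E W^3}{(\mathbb E W)^3}\le0.\qquad∎$$

**Lemma 3.** *$G>1+qR/2$.*

*Proof.* Let $B=1+qR/2$. By Lemma 2, $e^yqR=\rho\,(e^y-1)/y$ is nondecreasing, so $(qR)'\ge-qR$. Since $B>1$, this gives $(\ln B)'>-qR/2$. Wherever $G\le B$, equation (9) and $\delta\le1$ give $(\ln G)'\le-qR/2$. Both $G$ and $B$ tend to $1$ at infinity, so Lemma 1 applies to $\ln(G/B)$. ∎

### c. Property P7

The inequality $\tanh(x/2)<x/2$ can be written as

$$\frac1{e^x-1}>\frac1x-\frac12\qquad(x>0). \tag{11}$$

Inequality (11) at $x=E_1$, and Lemma 3 at $p=0$, give respectively

$$G_0>1+R_1-\frac{e^{-y}}{2y},\qquad G_0>1+\frac q{2y}.$$

Averaging these with weights $q$ and $e^{-y}$ gives $G_0>1+qR_1$. Berthet's proof of P7 passes through an equivalent inequality.

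At any point where $G_0\le G_1$, equation (9) now yields

$$(\ln G_1)'=\frac{G_1-1-qR_1}{\delta_1}\ \ge\ G_0-1-qR_1\ >\ G_0-1-qR_0=(\ln G_0)'.$$

Lemma 1, applied to $\ln(G_0/G_1)$, proves P7. This completes (B).

### d. Uniqueness of the maximum

Write $qR=\rho/\psi$ with $\psi=y/q$. For $x=y/2$ we have $\psi=x+x\coth x$. Its second derivative in $x$ is $2(x\coth x-1)/\sinh^2x>0$. By Lemma 2,

$$(\rho'\psi-\rho\psi')'=\rho''\psi-\rho\psi''<0.$$

So $(qR)'$ vanishes at most once, and can only change sign from positive to negative. It is negative somewhere, because $qR$ is positive and tends to $0$. Hence there is $z_0\ge0$ such that $(qR)'>0$ on $(0,z_0)$ and $(qR)'<0$ on $(z_0,\infty)$.

Put

$$I(y)=\exp\left(-\int_1^y\frac{G(z)}{\delta(z)}\,dz\right),\qquad V=I\cdot(1+qR-G).$$

By (9), $V$ has the sign of $-G'$, and $V'=I\,(qR)'$. Also $V\to0$ at infinity, since $I\le1$ for $y\ge1$.

Thus $V$ strictly increases on $(0,z_0)$ and then strictly decreases to $0$. Either it is positive everywhere, or it has exactly one zero, where it passes from negative to positive. Let $y_a=0$ in the first case, and let $y_a$ be that zero in the second. This gives the signs of $F_a'$ stated in (C).

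When $y_a>0$, it is the only solution of $G=1+qR$. For $a=1$, it is the point that Berthet evaluates numerically, with $\delta\approx0.453$ and a maximum of about $1.43227$.

### e. Position of the maximum

**(i) Case $a\le1$.** Since $F_a(0)=1<F_a(y)$, we have $y_a>0$.

**(ii) Case $1<a\le\infty$.** By Section 4.b, $1/\delta=O(y^{-p})$ is integrable at $0$. So $I$ has a finite positive limit at $0$. Moreover $h\to0$ by (7), so $qR\to1-p$ by (10). The function $V$ has a zero exactly when its limit at $0$ is negative. Therefore

$$y_a>0\iff F_a(0)>2-1/a .$$

As $a\to\infty$, $F_a(0)\to e^\gamma<2$, because $\Gamma'(1)=-\gamma$. So $y_a=0$ for all large $a$, and also for $a=\infty$.

For example, the maximum is interior for $a=2$, since $\pi/2>3/2$. It lies at $\delta=0$ for $a=3$, since $\frac23\Gamma(\frac23)^3\approx1.655<5/3$.

**(iii) Limit $a\to0$.** Fix $y$. The substitution $t=x^{-a}$ gives $pE_p=\int_0^1x^{-a}e^{-yx^{-a}}dx$ and $1-\delta=\int_0^1e^{-yx^{-a}}dx$. In particular $\delta\to q$ and $S(\delta)\to1-q$. Furthermore,

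$$\frac{pE_p-S(\delta)}a=\int_0^1\frac{x^{-a}-1}a\left(e^{-yx^{-a}}-\mathbf 1_{x>\delta}\right)dx\ \longrightarrow\ \int_0^1\ln\frac1x\,\left(e^{-y}-\mathbf 1_{x>q}\right)dx=-q\ln q .$$

The integrand is dominated by $2x^{-1/2}$ for $a\le1/2$. It follows that

$$p(G-1)\to\frac{-q\ln q}{1-q}>q,$$

whereas $\limsup\,pqR\le q$ by (6). By (9), $G'(y)>0$ for small $a$, so $y_a>y$. Since $y$ is arbitrary, $y_a\to\infty$, and $\delta_p(y_a)\ge1-e^{-y_a}\to1$. This completes (C).

### f. Ordering of the family

The Appendix shows that $G_p(y)$ is strictly decreasing in $p\ge0$. By case (ii) above, $F_\infty$ decreases strictly from $e^\gamma$. With P6, these two facts give (D) and complete the proof of the Theorem.

## 6. Conclusion

In the continuous Fagin model, the worst-case analysis of the LRU/Static ratio follows from the representation (5) and the differential equation (9). Besides shortening the proofs, they show that the worst cache ratio is unique and determine when it is zero. They also show that Jelenković's constant $e^\gamma$ bounds the ratio for every power law and every cache ratio in this model.

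We do not obtain a closed form for an interior $y_a$, and we do not address Berthet's empirical approximation $y_a\approx E_1(a)$ for $a\le2$.

## References

Berthet, C. (2017). Approximation of LRU Caches Miss Rate: Application to Power-law Popularities. arXiv:1705.10738.

Che, H., Tung, Y., Wang, Z. (2002). Hierarchical web caching systems: modeling, design and experimental results. *IEEE Journal on Selected Areas in Communications*, 20(7).

DLMF. *NIST Digital Library of Mathematical Functions*, §8.19, Generalized Exponential Integral.

Fagin, R. (1977). Asymptotic miss ratios over independent references. *Journal of Computer and System Sciences*, 14(2), 222–250.

Fill, J. A. (1996). Limits and rates of convergence for the distribution of search cost under the move-to-front rule. *Theoretical Computer Science*, 164.

Fricker, C., Robert, P., Roberts, J. (2012). A versatile and accurate approximation for LRU cache performance. arXiv:1202.3974.

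Jelenković, P. R. (1999). Asymptotic approximation of the move-to-front search cost distribution and least-recently used caching fault probabilities. *Annals of Applied Probability*, 9(2).

Jelenković, P. R., Kang, X., Radovanović, A. (2005). Near optimality of the discrete persistent access caching algorithm. *DMTCS Proceedings*, AD, 201–222.

Pinelis, I. (2001). L'Hospital type rules for oscillation, with applications. *Journal of Inequalities in Pure and Applied Mathematics*, 2(3), Article 33.

Segura, J. (2012). On bounds for solutions of monotonic first order difference-differential systems. *Journal of Inequalities and Applications*. arXiv:1110.0870.

## *Appendix: $G_p(y)$ is strictly decreasing in $p$*

It suffices to show $G_p>G_r$ when $1\le p<r$ and when $0\le p<r\le1$. By Lemma 1 applied to $\ln(G_p/G_r)$, it is enough to prove that, at each $y$,

$$G_p\le G_r\ \Longrightarrow\ (\ln G_p)'<(\ln G_r)'. \tag{12}$$

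### a. Derivatives with respect to $p$

Put $\lambda=-\partial_p\ln E_p$, which is the mean of $\ln t$ under $\mu_p$. Put also

$$c=-\partial_p\rho=1-h\lambda=y\,\mathrm{Cov}_{\mu_p}(t,\ln t).$$

Since $0\le\ln t\le t-1$, comparison with $\mu_0$ as in (6) gives

$$0<\lambda\le1/y,\qquad 0\le c\le y\int(t-1)^2d\mu_p\le2/y.$$

From $(\ln E_p)'=-1-R$ we get

$$yh'=h\rho,\qquad y\lambda'=-c,\qquad yc'=h(c-\rho\lambda). \tag{13}$$

Note that $h\rho\ge y$ by Lemma 2, that $0<\rho\le1$ by (6), and that $h-\rho=y+p-1$ by (10).

For a constant $\alpha>0$, the function $f=\alpha\rho\lambda-c$ tends to $0$ at infinity. By (13),

$$yf'=(h+\alpha\rho)f+\lambda\left[h\rho-\alpha y-\alpha^2\rho^2\right].$$

If $p<1$ and $\alpha=1$, the bracket equals $\rho(y+p-1)-y<0$. If $p\ge1$ and $\alpha=1/2$, it is positive, because $h\rho\ge y$ and $h\rho\ge\rho^2$. Lemma 1, applied to $f$ and to $-f$ respectively, gives

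$$c<\rho\lambda\quad(p<1),\qquad\qquad c>\rho\lambda/2\quad(p\ge1). \tag{14}$$

### b. Case $1\le p<r$

Fix $y$ with $m:=G_p(y)\le G_r(y)$. For $s\in[p,r]$, put $Q(s)=(m-1-qR_s)/\delta_s$, and evaluate $c,\rho,\lambda$ at the order $s$.

Lemma 3 and (6) give $m-1-qR_s>-qR_s/2$. By (3), the quantity $\eta=-\partial_s\ln\delta_s=\lambda\,yE_s/\delta_s$ lies in $(0,\lambda)$. Hence, by (14),

$$\delta_s\,\frac{dQ}{ds}=\frac{qc}y+(m-1-qR_s)\,\eta\ >\ \frac qy\left(c-\frac{\rho\lambda}2\right)>0 .$$

Equation (9) now gives $(\ln G_p)'=Q(p)<Q(r)\le(\ln G_r)'$, which is (12).

### c. Case $0\le p<r\le1$

**Claim.** *On $0\le p\le1$, $u_p$ is strictly decreasing in $p$, and $J_p=(1+R_p)/u_p$ is nonincreasing in $p$.*

Assume the Claim, and suppose that $G_p\le G_r$ at $y$. If $G_r'\ge0$, then (9), $R_p>R_r$ and $\delta_p>\delta_r$ give

$$(\ln G_p)'<\frac{G_r-1-qR_r}{\delta_p}\le(\ln G_r)'.$$

If $G_r'<0$, then $G_r<J_r$ by (8), and

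$$(\ln G_p)'=u_p(G_p-J_p)\le u_p(G_r-J_r)<u_r(G_r-J_r)=(\ln G_r)'.$$

So (12) holds in both cases.

*Proof of the Claim.* By continuity we may take $0<p<1$. Put

$$\beta=\frac y{e^y-1}<1,\qquad \omega=\frac h\beta=\frac q{yE_p},\qquad g=1-p+\omega .$$

We have $-(\ln u)'=E_p/\delta=1/(y(1+\omega))$, with $u\to1$ at infinity, and $\partial_p\omega=\omega\lambda$. Therefore

$$\nu:=-\partial_p\ln u=\int_y^\infty\frac{\omega\lambda}{(1+\omega)^2}\,\frac{dz}z>0 .$$

Here the integrand is evaluated at $z$. It is at most $z^{-2}$, which justifies differentiating under the integral. This proves the assertion on $u_p$.

By (10), $-\partial_p\ln(1+R)=c/(1-p+h)\ge c/g$. It remains to show that $\nu\le c/g$.

By (10) and (13),

$$yg'=\omega(h+\beta-p)=hg-p(\omega-h)\le hg.$$

Together with $c<\rho\lambda$, this gives

$$-y\left(\frac cg\right)'=\frac{hg(\rho\lambda-c)+c\,yg'}{g^2}\ \ge\ \frac{\rho\lambda\,yg'}{g^2}=\frac{\omega\lambda\,\rho(h+\beta-p)}{g^2}.$$

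Since $c/g\ge0$, dividing by $y$ and integrating to infinity yields $c/g\ge\nu$, provided that

$$\rho(h+\beta-p)\ge v^2,\qquad\text{where } v=\frac g{1+\omega}=1-\frac p{1+\omega}\in(0,1). \tag{15}$$

To prove (15), note first that (11) gives $y\ge2(1-\beta)$. So

$$h+\beta-p=\rho+y+\beta-1\ge\rho+1-\beta. \tag{16}$$

In particular, $h+\beta\ge p+\rho\ge p(v+\rho)$.

Next, $h\rho\ge y$ and (10) give $\rho(1+h)\ge1+h-p$. That is, $\rho\ge1-\frac p{1+h}\ge\frac h{1+h}$. Therefore

$$v-\rho\ \le\ \frac p{1+h}-\frac p{1+\omega}=\frac{p\,h(1-\beta)}{(1+h)(h+\beta)}\ \le\ \frac{\rho(1-\beta)}{v+\rho}.$$

Thus $v^2\le\rho(\rho+1-\beta)$, and (16) gives (15). ∎
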